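\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pout}{p_{\mathrm{out}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}

\title{On Exponentially Convergent Barrier Certificates\\ for Systems with Full-Rank Gaussian-Type Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

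\begin{abstract}
This paper asks how fast barrier certificates computed by sum-of-squares (SOS) programming can approach the exact finite-horizon safety or reach-avoid probability. We consider discrete-time piecewise polynomial systems whose noise enters through an invertible matrix, has a Gaussian-type density, and can reach the whole safe set in one step. The safe and target sets are unions of compact semialgebraic cells with transversal boundaries. We first show that every classical polynomial certificate of degree $d$, time-varying or not, has error at least of order $1/d$. The cause is the jump of the value function at the unsafe set. We then introduce \emph{Stein barrier certificates}, which absorb this jump by integration by parts. They are computed by SOS programs that need only truncated moments of the noise. Our main theorem states that SOS degree $O(\log(1/\varepsilon))$, independent of the horizon, gives error $\varepsilon$ at all initial states simultaneously. This order is optimal for the new certificates. For Gaussian noise with standard deviation $\sigma\le1$, degree $O(\sigma^{-2}+\log(1/\varepsilon))$ bounds the unsafe probability with \emph{relative} error $\varepsilon$. The constants depend on the dimension, the dynamics and the sets.
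\end{abstract}

\section{Introduction}
The probability that a stochastic system remains safe, or safely reaches a target, within a given horizon is determined by a dynamic programming (DP) recursion \cite{abate,summers}. Barrier certificates replace this recursion by inequalities \cite{prajna,steinhardt,santoyo,xue24}. For polynomial systems, the inequalities can be solved by sum-of-squares (SOS) programming from the moments of the noise, with no abstraction of the dynamics. The resulting bounds are rigorous, but they are often far from the true probability.

Chen, Li and Yin \cite{chen} interpret these certificates as stagewise bounds on the DP value function. They identify the conditions over the \emph{unsafe states} as a source of conservatism, and they relax one such condition. This leaves a basic question. How much accuracy is still lost over the unsafe states, and can an SOS program avoid that loss?

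\textbf{Our Contributions: }
We answer this question for piecewise polynomial systems with full-rank Gaussian-type noise, and for compact sets made of cells with transversal boundaries (Assumption~\ref{ass}).
\begin{itemize}
\item Classical polynomial certificates need degree $\Omega(1/\varepsilon)$ for error $\varepsilon$ (Theorem~\ref{thm:slow}). This includes the certificates of \cite{chen} for all parameter values, and it remains true if each time step has its own polynomial.
\item We propose Stein barrier certificates, which contain the classical ones (Theorem~\ref{thm:sound}). The barrier function may jump at the unsafe set and between cells. Its expectation is certified with the help of divergence terms whose integrals vanish.
\item Our main result is that SOS degree $O(\log(1/\varepsilon))$ suffices for the new certificates, uniformly in the horizon and the initial state (Theorem~\ref{thm:main}). This covers lower and upper bounds for both specifications. For a fixed system, the whole semidefinite program has size polylogarithmic in $1/\varepsilon$, whatever the horizon. The logarithmic degree cannot be improved (Theorem~\ref{thm:sharp}).
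\end{itemize}

\textbf{Related Works: }
The link between certificates and DP also appears in \cite{laurenti}. Conservatism has been reduced by piecewise constant certificates \cite{piecewise} and by time-varying certificates \cite{tv1,tv2}. Recent converse theorems establish the existence of certificates in discrete time \cite{xue26a}, and of polynomial certificates for uniformly elliptic diffusions \cite{xue26b}. We are not aware of an earlier SOS hierarchy for discrete-time stochastic verification with a proven exponential rate. Integral recursions with analytic kernels can be solved with spectral accuracy when integrals over the safe set are available. Our programs are given no such integrals.

The divergence terms are not our invention. They are values of Stein's operator \cite{stein}, and they are dual to the Stokes constraints that Lasserre introduced for computing the measure of one semialgebraic set \cite{lasserre}. Tacchi, Lasserre and Henrion explained how those constraints remove a Gibbs phenomenon \cite{tacchi}. The convergence rates that we know for them are polynomial in the degree \cite{schlosser}. Here they are used parametrically inside the DP recursion, and the rate is exponential. The proof borrows two further ideas. One is the use of polynomial cutoffs in effective versions of Putinar's theorem \cite{baldi}. The other is the analytic regularity of degenerate elliptic operators, which goes back to Baouendi and Goulaouic \cite{bg}. We obtain it for cells with corners from the moment-angle construction of toric topology \cite{dj}.

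Sections~\ref{sec:pre} and~\ref{sec:prob} give the setting and the problem. Section~\ref{sec:revisit} proves the lower bound for existing certificates. Section~\ref{sec:new} constructs the new ones, and Section~\ref{sec:sos} proves the convergence rate of their SOS programs. Section~\ref{sec:case} gives examples, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}
\textbf{Notations: }
A \emph{basic set} is a set given by finitely many non-strict inequalities in nonzero polynomials. We write $\adj$ for the adjugate matrix and $\|\psi\|_1$ for the sum of the absolute values of the coefficients of a polynomial $\psi$. Neighborhoods are open. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Discrete-Time Stochastic Dynamical Systems}
Let $S\subseteq\R^n$ be the safe set and $G\subseteq S$ the target set. They are described by finitely many basic sets
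\[
R_j=\{y\in\R^n\mid s_{j,l}(y)\ge0\text{ for all }l\},\qquad j\in\II\cup\GG\cup\OO .
\]
We call these \emph{continuation cells} for $j\in\II$, \emph{target cells} for $j\in\GG$, and \emph{outer sets} for $j\in\OO$. Let $R_j^\circ$ be the set defined by the corresponding strict inequalities. Each $x\in S\setminus G$ is assigned, measurably, a mode $i=i(x)\in\II$ with $x\in R_i$. The next state is
\[
f_i(x,w)=a_i(x)+B_i(x)w,
\]
where $a_i$ and $B_i$ are polynomial, and the disturbances $w\in\R^n$ are i.i.d.\ with law $\mu$.

\begin{assumption}\label{ass}
The following hold throughout the paper.
\begin{itemize}
\item[A1] The cells are nonempty and compact. Their union is $S$, and the union of the target cells is $G$. The outer sets cover $\R^n\setminus S$. For each cell $R_j$, the set $R_j^\circ$ meets no other cell and no outer set.
\item[A2] At each point of a cell $R_j$, the gradients of those $s_{j,l}$ that vanish there are linearly independent.
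\item[A3] Each $B_i$ is invertible on $R_i$. There is a compact basic set $W$, the \emph{window}, whose interior contains every $w$ such that $f_i(x,w)\in S$ for some $i\in\II$ and $x\in R_i$. On $W$, the law $\mu$ has a density
\[
\rho=q^{-\kappa}e^{-\psi},
\]
where $q$ and $\psi$ are polynomials, $q>0$ on $W$, and $\kappa\in\R$.
\end{itemize}
\end{assumption}

We call such noise \emph{Gaussian-type}. It includes nondegenerate Gaussian, Student and Cauchy noise, with any large box or ball as window. We measure its concentration by
\[
\Lambda=1+|\kappa|+\|\psi\|_1 .
\]
For $\mu=N(0,\sigma^2I)$ with $\sigma\le1$, we have $\Lambda=O(\sigma^{-2})$. Condition A2 holds for ellipsoids, boxes and simplices. By triangulation, A1 and A2 therefore cover all polytopic partitions, such as those produced by saturated linear or ReLU controllers on a polytope.

\subsection{Formal Specifications and Their DP Formulations}
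Put $\omega_i(x,y)=B_i(x)^{-1}(y-a_i(x))$. On $S$, the next state has density $p_i(x,y)=\rho(\omega_i(x,y))/|\det B_i(x)|$.

Fix payoffs $\gamma_0,\gamma_G\in[-1,1]$. A \emph{piecewise function} is a family $V=(V^i)_{i\in\II}$ with $V^i$ defined on $R_i$. Inequalities between piecewise functions are understood on each $R_i$, and $V(x)$ means $V^{i(x)}(x)$. By convention, $V^j=\gamma_G$ for $j\in\GG$. Define
\begin{equation}\label{eq:dp}
(\TT V)^i(x)=\sum_{j\in\II\cup\GG}\int_{R_j}V^j(y)\,p_i(x,y)\dd y,\qquad u_0=\gamma_0,\qquad u_{k+1}=\TT u_k .
\end{equation}
Here $k$ counts the remaining steps. Distinct cells overlap in null sets, so this is the usual DP recursion \cite{abate,summers}:
\begin{itemize}
\item for $\GG=\emptyset$ and $\gamma_0=1$, the value $u_T(x)$ is the probability of remaining in $S$ up to time $T$ (\emph{safety});
\item for $\GG\ne\emptyset$, $\gamma_0=0$ and $\gamma_G=1$, it is the probability of reaching $G$ by time $T$ without first leaving $S$ (\emph{reach-avoid}).
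\end{itemize}
The operator $\TT$ is monotone, and $|u_k|\le1$. Negating both payoffs negates $u_k$. Hence a method for lower bounds also yields upper bounds.

\subsection{Standard Tools}
We use the following known facts.
\begin{itemize}
\item[F1] (Putinar \cite{putinar}.) Let $Q$ be the set of polynomials $\sigma_0+\sum_l\sigma_lg_l$ with all $\sigma_l$ SOS. If $C-|z|^2\in Q$ for some $C$, then $Q$ contains every polynomial that is positive on $\{g_l\ge0\ \forall l\}$.
\item[F2] (Markov--Luk\'acs \cite{szego}.) A univariate polynomial of degree at most $2d$ that is nonnegative on $[-1,1]$ equals $\sigma_0(t)+(1-t^2)\sigma_1(t)$, where $\sigma_0,\sigma_1$ are SOS and both terms have degree at most $2d$.
\item[F3] For a cube $Z$ and a bounded set $Z'$ there is $C$ such that $\sup_{Z'}|P|\le e^{Cd}\int_Z|P|$ whenever $\deg P\le d$ and $d\ge1$. This follows by expanding $P$ in Legendre polynomials on $Z$.
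\item[F4] (Bernstein--Walsh--Siciak, uniform form \cite{siciak,plesniak}.) Let $\NN$ be a complex neighborhood of a real compact set $K$. There are $c,C$ and a real neighborhood $U$ of $K$ with the following property. For every $d$ and every bounded holomorphic $g$ on $\NN$ that is real at real points, some real polynomial $P$ of degree at most $d$ satisfies
\[
|g-P|+|\nabla(g-P)|\le Ce^{-cd}\sup\nolimits_{\NN}|g|\quad\text{on }U .
\]
(The cited theorem bounds $|g-P|$ on any polynomially convex compact subset of $\NN$. A real compact set lies in the interior of such a subset, and Cauchy's estimate then bounds the gradient.)
\item[F5] On a compact connected real-analytic Riemannian manifold without boundary, let $a>0$ and $\Psi$ be analytic, with $\int\Psi=0$. Then $\dv(a\grad\Phi)=\Psi$ has a smooth solution, unique up to a constant \cite[Ch.~5]{taylor}, and this solution is analytic \cite[Thm.~8.6.1]{hormander}.
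\end{itemize}

\section{Problem Formulation}\label{sec:prob}
To verify that a probability exceeds a threshold, the error of the certificate must be smaller than the available margin. This margin is tiny for highly reliable systems, while the cost of an SOS program is governed by its degree.

\begin{myprob}
Given a horizon $T$ and $\varepsilon>0$, find an SOS program that is built from the polynomials in Assumption~\ref{ass} and from moments of the noise, and that certifies a function $V_T$ with $u_T-\varepsilon\le V_T\le u_T$. Determine how its degree must grow with $1/\varepsilon$.
\end{myprob}

\section{Revisit Existing Barrier Certificates over Unsafe States}\label{sec:revisit}
Consider either specification. Extend $u_k$ to a function $\bar u_k$ on $\R^n$ by the value $1$ on $G$ and the value $0$ outside $S$.

\begin{mydef}\label{def:classical}
A \emph{classical certificate of degree $d$} is a sequence of polynomials $P_0,\dots,P_T$ of degree at most $d$ such that
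\begin{enumerate}
\item $P_0\le\gamma_0$ on $S\setminus G$;
\item $P_k\le0$ outside $S$ and $P_k\le1$ on $G$, for all $k<T$;
\item $P_{k+1}(x)\le\int P_k(f_{i(x)}(x,w))\,\mu(\mathrm dw)$ on $S\setminus G$, for all $k<T$.
\end{enumerate}
\end{mydef}

The certificates of \cite{chen} are of this kind. Given a polynomial certificate $\mathbf v$ with parameters $\alpha,\beta$, put $\eta_k=\alpha^{-k}\mathbf v+\beta\sum_{l<k}\alpha^{-l}$. The proofs of Theorems~2 and~3 of \cite{chen} verify Definition~\ref{def:classical} for $P_k=1-\eta_k$ (safety) and for $P_k=\eta_k$ (reach-avoid).

\begin{mythm}\label{thm:slow}
Under Assumption~\ref{ass}, fix either specification, $T\ge2$ and $x_0\in S\setminus G$. There is $c>0$ such that every classical certificate of degree $d\ge1$ satisfies
\[
u_T(x_0)-P_T(x_0)\ge c/d .
\]
\end{mythm}
\begin{proof}
Write $f(w)=f_{i(x_0)}(x_0,w)$ and $\Phi=\bar u_{T-1}\circ f$. By induction, $P_k\le\bar u_k$ for $k<T$. Hence
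\[
u_T(x_0)-P_T(x_0)\ge\int_W|\Phi-P_{T-1}\circ f|\,\rho\dd w\ge e_d\min_W\rho ,
\]
where $e_d$ is the distance in $L^1(W)$ from $\Phi$ to the polynomials of degree at most $d$. Since $e_d$ is nonincreasing, it suffices to show that $\liminf_d d\,e_d>0$.

Consider the lines parallel to the first coordinate axis. Almost every such line is cut by finitely many points into intervals, each of which $f$ maps either into one $R_j^\circ$ with $j\in\II\cup\GG$, or outside $S$. The first kind occurs for a set of lines of positive measure. On such a line, take the outer endpoint of the first interval of this kind. It lies in the interior of $W$. Each $u_{T-1}^j$ is analytic near $R_j$ and positive on $R_j$, by \eqref{eq:dp} and $T\ge2$. So we can parametrize a short segment in $W$, centered at this endpoint, by $t\in[-1,1]$ in such a way that $\Phi=0$ for $t<0$, while for $t>0$ the function $\Phi$ agrees with a smooth function on $[0,1]$ with $\Phi(0+)>0$.

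Let $M\in\{d+2,d+3\}$ be even. The function $\sin(M\arccos t)$ is bounded by $1$ and orthogonal on $[-1,1]$ to every polynomial $P$ of degree at most $d$. Substituting $t=\cos\theta$ and integrating by parts gives
\[
\int_{-1}^1|\Phi-P|\dd t\ge\left|\int_0^{\pi/2}\Phi(\cos\theta)\sin\theta\sin(M\theta)\dd\theta\right|=\frac{\Phi(0+)}{M}+O(M^{-2}).
\]
Thus, on each of these lines, $d$ times the best $L^1$ error has a positive lower limit. Fubini's theorem and Fatou's lemma complete the proof.
\end{proof}

The loss comes from condition 2), which forces one polynomial to follow a jump. Neither the choice of $\alpha,\beta$ nor time dependence removes it.

\section{Construction of Barrier Certificates by Integration by Parts}\label{sec:new}
We would like a barrier function that is polynomial on each cell and exactly zero outside $S$. Its expectation $\TT V$ is then not a polynomial in general, and the moments of the noise do not express it in closed form. We bound $\TT V$ by adding to the integrand terms that integrate to zero over each cell.

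For a polynomial vector field $F(x,w)\in\R^n$, define the Stein operator
\[
\DD F:=\rho^{-1}\dv_w(q\rho F)=q\dv_wF+\big((1-\kappa)\nabla q-q\nabla\psi\big)\cdot F .
\]
This is a polynomial that depends linearly on $F$. We say that $F$ is \emph{$(i,j)$-tangent} if there are polynomials $\lambda_l(x,w)$ with
\begin{equation}\label{eq:tangent}
F\cdot\nabla_w(s_{j,l}\circ f_i)=\lambda_l\cdot(s_{j,l}\circ f_i)\quad\text{for all }l .
\end{equation}

\begin{mythm}\label{thm:sound}
A sequence of piecewise polynomials $V_0,\dots,V_T$ with $V_0\le\gamma_0$ is called a \emph{Stein barrier certificate} if, for each $k<T$ and $i\in\II$, there are a polynomial $h(x,w)$ and $(i,j)$-tangent fields $F_j$, $j\in\II\cup\GG$, such that for all $x\in R_i$ and $w\in W$:
\begin{enumerate}
\item $h(x,w)\le V_k^j(f_i(x,w))+\DD F_j(x,w)$ whenever $f_i(x,w)$ lies in the cell $R_j$;
\item $h(x,w)\le0$ whenever $f_i(x,w)\notin S$;
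\item $V_{k+1}^i(x)\le\int_Wh(x,w')\rho(w')\dd w'$.
\end{enumerate}
Under A1 and A3, every Stein barrier certificate satisfies $V_k\le u_k$ for $k=0,\dots,T$.
\end{mythm}
\begin{proof}
Fix $k$, $i$ and $x\in R_i$. For a cell $R_j$, let $E_j=\{w\mid f_i(x,w)\in R_j\}$, which is a compact subset of the interior of $W$. Write $g_l(w)=s_{j,l}(f_i(x,w))$. Choose a smooth $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $t>0$, integration by parts and \eqref{eq:tangent} give
\[
\int_{E_j}\DD F_j\prod_l\chi(g_l/t)\,\rho\dd w=-\sum_l\int_{E_j}q\lambda_l\,\frac{g_l}{t}\chi'(g_l/t)\prod_{l'\ne l}\chi(g_{l'}/t)\,\rho\dd w .
\]
As $t\downarrow0$, the integrands on the right stay bounded and tend to zero pointwise. The product on the left tends to $1$ almost everywhere on $E_j$. Hence $\int_{E_j}\DD F_j\,\rho\dd w=0$.

Integrating condition 1) over $E_j$ and summing over the cells now yields
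\begin{equation}\label{eq:inside}
\int_{\{w\mid f_i(x,w)\in S\}}h\rho\dd w\le(\TT V_k)^i(x).
\end{equation}
With conditions 2) and 3), this gives $V_{k+1}\le\TT V_k$. The claim follows by induction, because $\TT$ is monotone.
\end{proof}

\begin{remark}\label{rem:special}
Every classical certificate is a Stein barrier certificate with $V_k^i=P_k$, $h=P_k\circ f_i$ and $F_j=0$. Indeed, $P_k\circ f_i\le0$ for $w\notin W$, and inequalities on $R_i^\circ$ extend to $R_i$ by A2 and continuity. The fields $F_j$ are essential. If they vanish, then at the last step $h(x_0,\cdot)\le\Phi$ on $W$, and the proof of Theorem~\ref{thm:slow} gives an error of at least $c/d$ whenever $\deg h\le d$.
\end{remark}

\section{Computation by Sum-of-Squares Programs and Exponential Convergence}\label{sec:sos}
\subsection{The Program and the Main Theorem}
For $i\in\II$ and any $j$, define the compact basic set
\[
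K_{ij}=\{(x,w)\in R_i\times W\mid f_i(x,w)\in R_j\}.
\]
Empty sets $K_{ij}$ are omitted. Fix $\varrho$ with $S,W\subseteq[-\varrho,\varrho]^n$. If $K$ is one of the sets $R_i$ or $K_{ij}$, we append to its defining polynomials $g_l$ the redundant constraint $\varrho^2-z^2\ge0$ for each coordinate $z$. Let $Q_d(K)$ be the set of all $\sigma_0+\sum_l\sigma_lg_l$ with SOS $\sigma_l$ and all terms of degree at most $d$.

Let $\nu$ be a probability measure with known moments on the disjoint union of the continuation cells, for example a point mass. The program has unknown polynomials $V_k^i,h_k^i,F_k^{ij}$ and multipliers $\lambda$, all of degree at most $d$:
\begin{align}
\max\ \textstyle\int V_T\dd\nu\quad\text{s.t.}\qquad\gamma_0-V_0^i&\in Q_d(R_i),\label{eq:p1}\\
V_k^j\circ f_i+\DD F_k^{ij}-h_k^i&\in Q_d(K_{ij}),&&j\in\II\cup\GG,\label{eq:p2}\\
-h_k^i&\in Q_d(K_{ij}),&&j\in\OO,\label{eq:p3}\\
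\textstyle\int_Wh_k^i\rho\dd w-V_{k+1}^i&\in Q_d(R_i),\label{eq:p4}\\
F_k^{ij}&\text{ satisfies \eqref{eq:tangent}},&&j\in\II\cup\GG,\label{eq:p5}
\end{align}
for all $i\in\II$ and $k<T$. This is a semidefinite program, and each feasible point is a Stein barrier certificate. The only integrals in its constraints are the moments of $\rho$ on $W$. For independent Gaussian noise on a box, these have closed forms in terms of the error function.

We say that a solution is \emph{frozen from $L$} if all unknowns with index $k\ge L$ equal those with index $L$. Only $\min\{T,L+1\}$ steps then appear in the program.

\begin{mythm}\label{thm:main}
Let Assumption~\ref{ass} hold. There is a constant $C_\star$, depending only on the sets $R_j$ and $W$ with their descriptions, on $\varrho$, on the maps $f_i$, on $q$ and on a bound for $\deg\psi$, with the following property. For all payoffs in $[-1,1]$, all $T\ge1$, all $\varepsilon\in(0,1)$ and all
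\[
d\ge C_\star\big(\Lambda+\ln(1/\varepsilon)\big),
\]
the program \eqref{eq:p1}--\eqref{eq:p5} has a feasible point with
\[
u_k-\varepsilon\le V_k\le u_k,\qquad k=0,\dots,T .
\]
This point can be chosen frozen from any given $L\ge e^{C_\star\Lambda}\ln(e/\varepsilon)$.
\end{mythm}

In particular, for $d>C_\star\Lambda$ the optimal value is within $e^{\Lambda-d/C_\star}$ of $\int u_T\dd\nu$. For a fixed system and any horizon, $O(\log(1/\varepsilon))$ matrix inequalities of order $O(\log^{2n}(1/\varepsilon))$ suffice as $\varepsilon\to0$.

The proof has three ingredients. Lemma~\ref{lem:sos} turns small residuals into SOS identities of low degree. Lemma~\ref{lem:div} solves a divergence equation analytically up to the corners of a cell. Lemma~\ref{lem:step} uses this solution to satisfy conditions 1)--3) as near-equalities. Until the end of the proof, constants and neighborhoods depend only on the data listed in Theorem~\ref{thm:main}.

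\subsection{Small Polynomials Are Provably Small}
General degree bounds for Putinar's theorem compare the margin of positivity with the size of the polynomial on an ambient cube \cite{baldi}. For our residuals, that ratio may be exponentially small. The next lemma uses only their size near the set.

\begin{mylem}\label{lem:sos}
Let $K\subseteq\R^m$ be one of the sets $R_i$ or $K_{ij}$, and let $U$ be a bounded real neighborhood of $K$. There is $C$ such that, for every $N\ge1$ and every polynomial $r$ of degree at most $N$,
\[
CN^m\sup\nolimits_U|r|\pm r\in Q_{CN}(K).
\]
\end{mylem}
\begin{proof}
All polynomials below have degree $O(N)$. For $t>0$, write $r\preceq t$ if $t^2-r^2\in Q_{O(N)}(K)$. We have the identities
\begin{align*}
(tt')^2-(rr')^2&=t'^2(t^2-r^2)+r^2(t'^2-r'^2),\\
(t+t')^2-(r+r')^2&=\Big(1+\frac{t'}{t}\Big)(t^2-r^2)+\Big(1+\frac{t}{t'}\Big)(t'^2-r'^2)+\frac{(t'r-tr')^2}{tt'},\\
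2t(t\pm r)&=(t\pm r)^2+(t^2-r^2).
\end{align*}
Thus $\preceq$ is preserved by a bounded number of products and by any number of sums, and $r\preceq t$ implies $t\pm r\in Q_{O(N)}(K)$.

Let $Z=[-\varrho,\varrho]^m$. By F2, each Chebyshev polynomial of degree $O(N)$ in a scaled coordinate $z/\varrho$ is $\preceq1$. A polynomial $P$ of degree $O(N)$ has $O(N^m)$ coefficients in the tensor Chebyshev basis, each at most $2^m\sup_Z|P|$ in absolute value. Therefore
\begin{equation}\label{eq:cube}
P\preceq CN^m\sup\nolimits_Z|P|\qquad(P\neq0).
\end{equation}

Normalize $\sup_U|r|=1$. By F3, $\sup_Z|r|\le1/\tau$, where $\tau=e^{-C'N}$ for a constant $C'$. By Weierstrass's theorem, there is a fixed polynomial $\Pi$ with $|\Pi|<1$ on $K$, $\Pi\ge2$ on $Z\setminus U$, and $|\Pi|\le3$ on $Z$. By F1, $1-\Pi^2\in Q_C(K)$. Take a univariate polynomial $\chi$ of degree $O(N)$ with
\[
0\le\chi\le1\text{ on }[-3,3],\qquad\chi\le\tau\text{ on }[-1,1],\qquad\chi\ge1-\tau\text{ on }[2,3].
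\]
By Hoeffding's inequality, a Bernstein polynomial on $[-3,3]$ of the unit step at $3/2$ will do.

Now split $r=r(1-\chi(\Pi))+r\chi(\Pi)$. The first term is bounded by $1$ on $Z$, so it is $\preceq CN^m$ by \eqref{eq:cube}. For the second, \eqref{eq:cube} gives $r\preceq CN^m/\tau$, and F2 applied to $\tau^2-\chi^2$ gives $\chi(\Pi)\preceq\tau$. Hence $r\preceq CN^m$.
\end{proof}

\subsection{A Divergence Equation on a Cell}
Let $R=\{s_1\ge0,\dots,s_m\ge0\}$ be a cell, and let $J$ be the $m\times n$ Jacobian of $s=(s_1,\dots,s_m)$. Define the polynomial quantities
\[
H=JJ^\top+4\diag(s),\qquad\Delta=\det H,\qquad A=\Delta I-J^\top\adj(H)J .
\]
Since $\Delta J=H\adj(H)J$, we have
\begin{equation}\label{eq:JA}
JA=4\diag(s)\adj(H)J .
\end{equation}
So the $l$-th row of $JA$ is divisible by $s_l$.

\begin{mylem}\label{lem:div}
Let $\Omega$ be one of the finitely many connected components of $R$, and let $\NN$ be a complex neighborhood of $\Omega$. Let $\mathcal H$ be the Banach space of bounded holomorphic functions $g$ on $\NN$ with $\int_\Omega g=0$. There are a complex neighborhood $\mathcal V\subseteq\NN$ of $\Omega$ and a bounded linear map $g\mapsto\varphi_g$, from $\mathcal H$ to the bounded holomorphic functions on $\mathcal V$, such that
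\begin{equation}\label{eq:poisson}
\dv(A\nabla\varphi_g)=g .
\end{equation}
If $g$ is real at real points, so is $\varphi_g$.
\end{mylem}
\begin{proof}
\textbf{Step 1: Removing the boundary. }
On $R$ we have $\xi^\top H\xi=|J^\top\xi|^2+4\sum_ls_l\xi_l^2$, so $H$ is positive definite by A2. Put
\[
\mathcal M=\{(y,z)\in\Omega\times\mathbb C^m\mid|z_l|^2=s_l(y)\text{ for all }l\}.
\]
The Gram matrix of the gradients of these equations is $H$. Hence $\mathcal M$ is a compact real-analytic submanifold of $\R^{n+2m}$ without boundary. It is connected, because $\Omega$ is connected and the fibers over $\Omega$ are tori.

Let $y_0\in\Omega$, and let $I_0$ be the set of indices with $s_l(y_0)=0$. By A2, the functions $(s_l)_{l\in I_0}$ extend to analytic coordinates $(s_{I_0},\xi)$ on $\R^n$ centered at $y_0$. Then
\begin{equation}\label{eq:chart}
\big(z_{I_0},\ \xi,\ (\arg z_l)_{l\notin I_0}\big)
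\end{equation}
are analytic coordinates on $\mathcal M$ near any point above $y_0$. In particular, $\Omega$ is the closure of $\Omega\cap R^\circ$, and the part of $\mathcal M$ above $R^\circ$ is dense and has full measure.

On that part, write $z_l=\sqrt{s_l(y)}\,e^{\mathrm i\theta_l}$. The induced metric is $\mathrm dy^\top E\,\mathrm dy+\sum_ls_l\,\mathrm d\theta_l^2$, where $E=I+J^\top(4\diag s)^{-1}J$. The identities of Woodbury and Sylvester give
\[
E^{-1}=A/\Delta,\qquad\det E\prod\nolimits_ls_l=4^{-m}\Delta .
\]
So the volume element is $2^{-m}\sqrt\Delta\dd y\dd\theta$, and for a function $\varphi$ of $y$ alone,
\begin{equation}\label{eq:lift}
\dv_{\mathcal M}\big(\sqrt\Delta\,\grad_{\mathcal M}\varphi\big)=\Delta^{-1/2}\dv(A\nabla\varphi).
\end{equation}

\textbf{Step 2: Solving for one $g$. }
The analytic function $\Delta^{-1/2}g$ has integral $\pi^m\int_\Omega g=0$ over $\mathcal M$. By F5, applied to real and imaginary parts, the equation $\dv_{\mathcal M}(\sqrt\Delta\grad_{\mathcal M}\Phi)=\Delta^{-1/2}g$ has an analytic solution $\Phi$. Rotations of the $z_l$ are isometries that preserve the equation. They therefore change $\Phi$ by a constant, which is zero because they preserve $\int_{\mathcal M}\Phi$. Thus $\Phi=\varphi(y)$ for a function $\varphi$ on $\Omega$.

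In the chart \eqref{eq:chart}, expand $\Phi$ in powers of $z_{I_0}$, $\bar z_{I_0}$ and $\xi$. By rotation invariance, only monomials in $|z_l|^2=s_l$ and $\xi$ occur. So $\varphi$ is a convergent power series in $(s_{I_0},\xi)$ near $y_0$.

By compactness, there is $\delta>0$ such that for each $y\in\Omega$ some holomorphic function on the complex ball $B(y,3\delta)$ agrees with $\varphi$ on $\Omega\cap B(y,3\delta)$. If $B(y,\delta)$ and $B(y',\delta)$ meet, then both extensions are defined on $B(y',\delta)$. They coincide there, since $\Omega\cap B(y',\delta)$ has interior in $\R^n$. Hence $\varphi$ extends holomorphically to a neighborhood of $\Omega$. It solves \eqref{eq:poisson} by \eqref{eq:lift} and the identity theorem.

Normalize $\int_\Omega\varphi=0$ and call the result $\varphi_g$. Any other solution that is analytic near $\Omega$ lifts to $\mathcal M$, and so differs from $\varphi_g$ by a constant. Thus $\varphi_g$ is unique, linear in $g$, and real when $g$ is real.

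\textbf{Step 3: Uniformity. }
For large integers $k$, let $\mathcal V_k\subseteq\NN$ be the complex $1/k$-neighborhood of $\Omega$, which is connected. Let $\mathcal H_k$ be the set of $g\in\mathcal H$ for which $\varphi_g$ extends holomorphically to $\mathcal V_k$ with $|\varphi_g|\le k$. These sets are convex and symmetric, and they cover $\mathcal H$. They are closed, by Montel's theorem and uniqueness. By Baire's theorem, some $\mathcal H_k$ has an interior point, and hence contains a ball around $0$. Take $\mathcal V=\mathcal V_k$.
\end{proof}

\subsection{One Step of the Recursion}
Choose a bounded complex neighborhood $\mathcal W$ of $W$ on whose closure $\operatorname{Re}q>0$. The formula for $\rho$ extends holomorphically to $\mathcal W$, with $|\rho|^{\pm1}\le e^{C\Lambda}$. By A3, we can choose bounded complex neighborhoods $\NN_j$ of the cells so small that, for $i\in\II$ and every cell $R_j$:
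\begin{itemize}
\item $\operatorname{Re}\det B_i$ is bounded away from $0$ on $\NN_i$;
\item $\omega_i$ maps $\NN_i\times\NN_j$ into $\mathcal W$;
\item $\omega_i$ maps the real points of $\NN_i\times\NN_j$ into a fixed compact subset of the interior of $W$.
\end{itemize}
Then $p_i$ extends holomorphically to $\NN_i\times\NN_j$, with $|p_i|\le e^{C\Lambda}$. Formula \eqref{eq:dp} thus defines $(\TT V)^i$ as a holomorphic function on $\NN_i$ for every bounded $V$. The compact set in the last item misses a fixed cube in $W$. Therefore, for a constant $C_0\ge1$,
\begin{equation}\label{eq:exit}
\int_Sp_i(x,y)\dd y\le1-\pout\quad\text{for real }x\in\NN_i,\qquad\text{where }\pout:=e^{-C_0\Lambda}.
\end{equation}

\begin{mylem}\label{lem:step}
Fix $C_1>0$ and $i\in\II$. There are a constant $C$ and real neighborhoods of the sets $K_{ij}$ and $R_i$ with the following property. Let $N\ge\Lambda$. For each cell, let $V^j$ be holomorphic on $\NN_j$, real at real points, and bounded by $e^{C_1N}$. Then there are a polynomial $h$ and $(i,j)$-tangent fields $F_j$, of degree at most $CN$ together with their multipliers, such that
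\begin{align}
|V^j\circ f_i+\DD F_j-h|&\le e^{-2N}&&\text{on the neighborhood of }K_{ij},\ j\in\II\cup\GG,\label{eq:a}\\
|h|&\le e^{-2N}&&\text{on the neighborhood of }K_{ij},\ j\in\OO,\label{eq:b}\\
\Big|\textstyle\int_Wh\rho\dd w-(\TT V)^i\Big|&\le e^{-2N}&&\text{on the neighborhood of }R_i.\label{eq:c}
\end{align}
\end{mylem}
\begin{proof}
We drop the index $i$ from $f_i$, $B_i$ and $\omega_i$. The idea is to move the mass of $V^j$ on each component of a cell into a narrow bump far from the boundary. ``Near'' always means on a fixed real neighborhood.

\textbf{Step 1: Bumps. }
Let $\Omega$ range over the components of all cells, and put $V^\Omega=V^j$ if $\Omega$ is a component of $R_j$. Choose $\delta>0$ and points $y_\Omega$ such that the real ball of radius $2\delta$ about $y_\Omega$ lies in $\Omega\cap R_j^\circ$. By A1, this ball meets no other component and no outer set. Choose $\ell$ such that $|f-y_\Omega|\le\ell$ near $R_i\times W$ for all $\Omega$. Let
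\[
b_\Omega(y)=Z_\Omega^{-1}\big(1-|y-y_\Omega|^2/\ell^2\big)^M,
\]
where $M\ge1$ is an integer and $Z_\Omega$ is chosen so that $\int_\Omega b_\Omega=1$. Integrating over the ball of radius $\delta/2$ shows that $Z_\Omega\ge c(1-\delta^2/(4\ell^2))^M$. Hence
\begin{equation}\label{eq:bump}
0\le b_\Omega(y)\le Ce^{-cM}\quad\text{for real }y\text{ with }\delta\le|y-y_\Omega|\le\ell ,
\end{equation}
and $|b_\Omega|\le e^{CM}$ on any fixed bounded complex set.

On $\NN_i$ and $\NN_i\times\mathcal W$, respectively, define
\[
m_\Omega(x)=\int_\Omega V^\Omega(y)\rho(\omega(x,y))\dd y,\qquad\hat h(x,w)=\rho(w)^{-1}\sum_\Omega m_\Omega(x)\,b_\Omega(f(x,w)).
\]
The factors $m_\Omega$ and $\rho^{-1}$ are bounded by $e^{CN}$, independently of $M$. By \eqref{eq:bump}, $|\hat h|\le e^{CN-cM}$ near $K_{ij}$ for $j\in\OO$. For $x$ near $R_i$ we have $S\subseteq f(x,W)$, and a change of variables gives
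\[
\int_W\hat h\rho\dd w=\sum_\Omega\frac{m_\Omega(x)}{|\det B(x)|}\int_{f(x,W)}b_\Omega\dd y .
\]
Each of the last integrals is $1+O(e^{-cM})$. So this expression differs from $(\TT V)^i(x)$ by at most $e^{CN-cM}$.

\textbf{Step 2: Fields. }
For a component $\Omega$ of $R_j$, the function
\[
g_\Omega(x,y)=m_\Omega(x)b_\Omega(y)-V^j(y)\rho(\omega(x,y))
\]
is holomorphic on $\NN_i\times\NN_j$ and bounded by $e^{C(N+M)}$. It satisfies $\int_\Omega g_\Omega(x,y)\dd y=0$ for all $x$. By Cauchy's estimates, $x\mapsto g_\Omega(x,\cdot)$ is a holomorphic map into the space $\mathcal H$ of Lemma~\ref{lem:div}. That lemma therefore gives a holomorphic $\varphi_\Omega$ on $\NN_i\times\mathcal V_\Omega$ with $\dv_y(A_j\nabla_y\varphi_\Omega)=g_\Omega$. After a fixed shrinking, the sets $\mathcal V_\Omega$ belonging to one cell are disjoint, and $|\nabla_y\varphi_\Omega|\le e^{C(N+M)}$.

For $(x,w)\in\NN_i\times\mathcal W$ with $f(x,w)\in\mathcal V_\Omega$, put
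\[
\hat Y_j=\frac{(\nabla_y\varphi_\Omega)(x,f(x,w))}{q(w)\rho(w)\det B(x)},\qquad\hat F_j=\adj(B)\,(A_j\circ f)\,\hat Y_j .
\]
This defines $\hat Y_j$ on a fixed complex neighborhood of $K_{ij}$. We have $q\rho\hat F_j=B^{-1}(A_j\nabla_y\varphi_\Omega)\circ f$, so the chain rule gives $\DD\hat F_j=\rho^{-1}g_\Omega(x,f)$. Consequently,
\[
V^j\circ f+\DD\hat F_j-\hat h=-\rho^{-1}\sum_{\Omega'\ne\Omega}m_{\Omega'}\cdot(b_{\Omega'}\circ f).
\]
By \eqref{eq:bump}, this is at most $e^{CN-cM}$ in absolute value near $K_{ij}$.

\textbf{Step 3: Polynomials. }
Take $M=O(N)$ large enough that $\hat h$ and $\hat F_j$ satisfy \eqref{eq:a}--\eqref{eq:c} with $\frac12e^{-2N}$ in place of $e^{-2N}$. Then $\hat h$ and $\hat Y_j$ are bounded by $e^{CN}$ on fixed complex neighborhoods of $R_i\times W$ and $K_{ij}$. For any constant $C'$, F4 provides polynomials $h$ and $Y_j$ of degree $O(N)$ that approximate them, with first derivatives, to within $e^{-C'N}$ near these sets. Put
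\[
F_j=\adj(B)\,(A_j\circ f)\,Y_j .
\]
The coefficients of $\DD$ are $O(\Lambda)=O(N)$, so \eqref{eq:a}--\eqref{eq:c} hold when $C'$ is large.

Finally, $F_j\cdot\nabla_w(s_{j,l}\circ f)$ is the $l$-th entry of $\det(B)\,((J_jA_j)\circ f)\,Y_j$. By \eqref{eq:JA}, it is divisible by $s_{j,l}\circ f$. So $F_j$ is exactly tangent.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $N=\lceil C_0\Lambda+\ln(4/\varepsilon)\rceil+N_0$, where the constant $N_0$ is fixed below. Put $\eta=e^{-N}$, so that $4\eta/\pout\le\varepsilon$. Consider the penalized recursion
\[
\tilde u_0=\gamma_0,\qquad\tilde u_{k+1}=\TT\tilde u_k-2\eta .
\]
By \eqref{eq:exit}, $\TT$ contracts the supremum norm by the factor $1-\pout$. Hence, for all $k$,
\begin{equation}\label{eq:pen}
0\le u_k-\tilde u_k\le2\eta/\pout,\qquad|\tilde u_k|\le2 .
\end{equation}
By \eqref{eq:dp}, each $\tilde u_k^i$ is holomorphic on $\NN_i$ and bounded there by $e^{C_1N}$, with $C_1$ independent of $k$.

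Let $V_0=\gamma_0$. For $k\ge1$, use F4 to choose polynomials $V_k^i$ of degree $O(N)$ that are within $\eta^2$ of $\tilde u_k^i$ on a fixed real neighborhood of $R_i$. For each $k$ and $i$, let $h$ and $F_j$ be given by Lemma~\ref{lem:step} applied to $\tilde u_k$. Consider the polynomials
\[
r_1=V_k^j\circ f_i+\DD F_j-h,\qquad r_2=-h,\qquad r_3=\textstyle\int_Wh\rho\dd w-2\eta-V_{k+1}^i .
\]
They have degree $O(N)$. They are bounded by $2\eta^2$ on fixed neighborhoods of the sets in \eqref{eq:p2}, \eqref{eq:p3} and \eqref{eq:p4}, respectively.

For $N_0$ large, $CN^{2n}\eta^2\le\eta$. Lemma~\ref{lem:sos} then shows that $\eta+r$ lies in the relevant cone $Q_{CN}$ for each of these residuals $r$, and even for residuals bounded by $3\eta^2$. Put $h_k^i=h-\eta$ and $F_k^{ij}=F_j$. The left sides of \eqref{eq:p2}--\eqref{eq:p4} become
\[
\eta+r_1,\qquad\eta+r_2,\qquad\eta+r_3+\eta(1-\mu(W)).
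\]
Constraints \eqref{eq:p1} and \eqref{eq:p5} hold by construction. So the point is feasible for all $d\ge CN$. Theorem~\ref{thm:sound} and \eqref{eq:pen} give $0\le u_k-V_k\le2\eta/\pout+\eta^2\le\varepsilon$.

For the last claim, let $L\ge(2N+2)/\pout$. By \eqref{eq:exit},
\[
|\tilde u_{L+1}^i-\tilde u_L^i|\le4(1-\pout)^L\le\eta^2
\]
at the real points of $\NN_i$. Replacing $V_{L+1}$ by $V_L$ in step $L$ therefore leaves $|r_3|\le3\eta^2$. This step remains feasible and can be repeated for all $k\ge L$. For these $k$ we have $|u_k-u_L|\le2(1-\pout)^L\le\eta^2$. So the error is at most $2\eta/\pout+2\eta^2\le\varepsilon$. Since $N=O(\Lambda+\ln(1/\varepsilon))$, a sufficiently large $C_\star$ satisfies both claims.\hfill$\square$

\subsection{Consequences and Optimality}
\begin{mycor}\label{cor:rel}
Fix sets, dynamics and a window as in Assumption~\ref{ass}, and consider safety with $\mu=N(0,\sigma^2I)$. There is $C$ such that, for all $\sigma\in(0,1]$, $T\ge1$, $\varepsilon\in(0,1)$ and $d\ge C(\sigma^{-2}+\ln(1/\varepsilon))$, the program has a feasible point with
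\[
1-u_T\le1-V_T\le(1+\varepsilon)(1-u_T).
\]
\end{mycor}
\begin{proof}
By \eqref{eq:exit}, $1-u_T\ge\pout$. Apply Theorem~\ref{thm:main} with error $\varepsilon\pout$, and use $\Lambda=O(\sigma^{-2})$.
\end{proof}

With a suitable objective, every nearly optimal solution is accurate at all initial states.

\begin{mycor}\label{cor:unif}
Let $d$ and $\varepsilon$ be as in Theorem~\ref{thm:main}, with $d$ larger than a constant that depends on the cells. Let $\nu$ be uniform on the disjoint union $\Gamma$ of the grids $R_i\cap d^{-3}\mathbb Z^n$, $i\in\II$. Then every feasible point whose objective is within $\varepsilon$ of the optimal value satisfies $0\le u_T-V_T\le Cd^{3n}\varepsilon$.
\end{mycor}
\begin{proof}
By A2, at each point of $R_i$ some direction strictly increases all active constraints. By compactness, each $y\in R_i$ is therefore a vertex of a simplex contained in $R_i$, which is a translate of one of finitely many nondegenerate simplices. This simplex contains a grid point within distance $Cd^{-3}$ of $y$. On it, Markov's inequality gives $|\nabla P|\le Cd^2\sup_{R_i}|P|$ when $\deg P\le d$. So, for large $d$, $\sup_{R_i}|P|$ is at most twice the maximum of $|P|$ on the grid.

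Let $V^*$ be the point from Theorem~\ref{thm:main}. The nonnegative function $u_T-V_T$ has mean at most $2\varepsilon$ on $\Gamma$. Hence $|V_T-V_T^*|\le2|\Gamma|\varepsilon$ on $\Gamma$, and $|V_T-V_T^*|\le4|\Gamma|\varepsilon$ on the cells. Finally, $|\Gamma|=O(d^{3n})$.
\end{proof}

\begin{mythm}\label{thm:sharp}
Under Assumption~\ref{ass}, fix either specification, $T\ge1$ and $x_0\in S\setminus G$. There is $C$ such that every Stein barrier certificate whose polynomials $h$ have degree at most $d$, where $d\ge1$, satisfies
\[
u_T(x_0)-V_T(x_0)\ge\tfrac12e^{-Cd}\,u_T(x_0)>0 .
\]
Hence the least degree that achieves error $\varepsilon$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.
\end{mythm}
\begin{proof}
Let $h=h(x_0,\cdot)$ be the polynomial of the last step, and let $\zeta=u_T(x_0)-V_T(x_0)$. The set $E=\{w\in W\mid f_{i(x_0)}(x_0,w)\notin S\}$ contains a cube, and $h\le0$ on $E$. By \eqref{eq:inside} and condition 3),
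\[
V_T(x_0)\le\int_Wh\rho\dd w\le u_T(x_0)-\int_E|h|\rho\dd w .
\]
By F3, it follows that $\zeta\ge e^{-Cd}\sup_W|h|\ge e^{-Cd}V_T(x_0)=e^{-Cd}(u_T(x_0)-\zeta)$. This gives the bound. The value $u_T(x_0)$ is positive because the transition density is positive on $S$.
\end{proof}

\begin{remark}
We point out three limitations.
\begin{enumerate}
\item The constant $C_\star$ is not explicit, and we make no claim about its growth with the dimension.
\item The results concern the certified function $V_T$. Checking $V_T\ge\delta$ on a continuum of initial states is a separate polynomial inequality, for which we claim no SOS rate.
\item The window condition in A3 cannot simply be dropped. For $f(x,w)=x+w$, with $w$ uniform on $[-\frac12,\frac12]$ and the single cell $S=[-1,1]$, the safety value is $u_1(x)=\min\{1,\frac32-|x|\}$. This function is not analytic, so polynomials cannot approximate it uniformly at an exponential rate.
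\end{enumerate}
\end{remark}

\section{Case Study}\label{sec:case}
The following examples are worked by hand. We report no solver experiments.

\textbf{Example 1:}
Let $f(x,w)=w$, with $w$ uniform on $W=[-2,2]$, and let $S=\{1-y^2\ge0\}$ and $T=1$. The safe probability is $1/2$.

A classical certificate has $P_0\le\mathbf 1_S$. The Gauss--Legendre rule for $\mu$ with $k$ nodes is exact up to degree $2k-1$. So the certified bound is at most the total weight of the nodes that lie in $S$. The tabulated rules for $k=5,8,32$ \cite[Table~25.4]{as} give the left part of Table~\ref{tab}.

For a Stein barrier certificate, take $h=c\,(1-w^2)P(w)^2$, with $c>0$ chosen so that $\int_{-1}^1h=2$. Put $F(w)=\int_{-1}^w(h-1)$. Then $F(\pm1)=0$, so $F$ is tangent. Moreover, $h=1+\DD F$, and $h\le0$ outside $S$. The certified bound is $\frac14\int_{-2}^2h$. The choices $P=w^2-3$ and $P=(w^2-2)(2w^2-7)$ give $79/184$ and $1118/2273$. Thus a certificate with $\deg h=10$ is better than every classical certificate of degree $63$.

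\begin{table}[ht]
\centering
\caption{Certified lower bounds on the safe probability $0.5$ in Example 1}\label{tab}
\begin{tabular}{lccccc}
\toprule
&\multicolumn{3}{c}{Best classical certificate}&\multicolumn{2}{c}{Stein barrier certificate}\\
Degree of $P_0$ or $h$&$9$&$15$&$63$&$6$&$10$\\
\midrule
Bound&$<0.285$&$<0.363$&$<0.465$&$>0.429$&$>0.491$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Example 2:}
The second example of \cite{chen} has $f(x,w)=x+w$, $w\sim N(0,0.1^2)$, $S=[-1,1]$ and $T=20$. Assumption~\ref{ass} holds with $W=[-3,3]$. Every field $F=(1-(x+w)^2)Y(x,w)$ with polynomial $Y$ is tangent, and $\DD F=\partial_wF-100wF$. In Lemma~\ref{lem:div}, the manifold $\mathcal M$ is the unit sphere in $\R^3$ and $A=4(1-y^2)$, so \eqref{eq:poisson} is the inhomogeneous Legendre equation. For error $\varepsilon$, the certificates of \cite{chen} need degree $\Omega(1/\varepsilon)$ for every choice of $\alpha$ and $\beta$. Stein barrier certificates need degree $\Theta(\log(1/\varepsilon))$. In dimension one, F2 also makes the final check over an initial interval exact. The first example of \cite{chen}, which has bounded multiplicative noise, does not satisfy A3.

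\section{Conclusion}\label{sec:con}
For systems with full-rank Gaussian-type noise and compact cells with transversal boundaries, the conditions over unsafe states force classical polynomial certificates to have degree $\Omega(1/\varepsilon)$. Adding divergence terms keeps the search convex and lowers the required SOS degree to $\Theta(\log(1/\varepsilon))$, with an upper bound that is uniform in the horizon. Explicit constants, degenerate or narrowly supported noise, and controller synthesis remain open. In the last two cases the value function can have singularities inside the safe set, so the cells would have to adapt to them.

\end{document}
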